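# Cone-Constrained Markowitz Problems: the Bellman Equation in Full Generality and the Optimality of Its Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean-variance portfolio selection in a semimartingale model when positions must lie in a predictable closed cone, which need not be convex. Czichowsky and Schweizer described the two opportunity processes $L^\pm$ of this problem by coupled backward equations, assuming that optimal strategies exist and that $L^\pm$ and their left limits are positive. We remove both assumptions. The pair $L^\pm$ is always the maximal solution of these equations, reflected at zero. We also characterise the optimal strategies without any no-arbitrage condition. Under a law of one price for the constrained strategies, all pointwise minimisers of the generators are integrable with respect to the prices. The resulting feedback strategy is admissible and optimal if the cones are convex or if $L^\pm$ are bounded away from zero. Without either condition, the Markowitz problem may have no solution, even for bounded prices that admit an equivalent martingale measure with bounded density.

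## 1 Introduction

A Markowitz investor seeks a self-financing strategy whose terminal wealth has the least variance for a given mean. Many restrictions on such an investor are conic. A ban on short sales gives a convex cone, and a limit on the number of assets held at one time gives a non-convex one.

For general semimartingale prices $S$, the structure of this problem was found by Czichowsky and Schweizer [6]. Its value process is governed by two opportunity processes $L^\pm$. Their main result [6, Theorem 4.1] expresses the drifts of $L^\pm$ as $-\min_K\mathfrak g^\pm$, for explicit predictable functions $\mathfrak g^\pm$ and the constraint cone $K$. It presupposes an optimal strategy whose wealth is a stochastic exponential, and it gives each drift only where that wealth has the matching sign. The equations hold everywhere if $L^\pm,L^\pm_->0$ and all conditional problems are solvable [6, Corollary 4.2].

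Solvability is proved in [6] for convex cones, under a no-arbitrage condition on the *unconstrained* market. Whether minimisers of $\mathfrak g^\pm$ are $S$-integrable is left open [6, Remark 4.3], and admissibility of the feedback strategy is a hypothesis of the verification theorem. Later work has closed several of these gaps in the absence of constraints [1, 4] and in Wiener–Poisson models [7].

We treat general prices and general closed cones. Our first result, Theorem 4.2, has no hypotheses beyond the setup. It says that
$$b^{L^\pm}=-\inf_{\psi\in K}\mathfrak g^\pm(\psi)\qquad\text{on }\{L^\pm_->0\},$$
where $b^{L^\pm}$ is the drift rate of $L^\pm$. On $\{L^\pm_-=0\}$ an additional increasing term can occur, and $L^\pm$ is the maximal solution of the resulting system.

Our second result concerns strategies. Theorem 4.4 shows, again in every model, that a strategy is admissible and optimal exactly when it satisfies the pointwise optimality conditions and one scalar identity. The identity is automatic for convex cones, and for arbitrary cones if $L^\pm$ are bounded away from zero. Theorem 4.5 answers the integrability question of [6] and gives necessary and sufficient conditions for existence under a constrained law of one price.

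Our third result, Theorem 4.7, shows that the scalar identity can fail. There the investor may hold one of two assets at a time, and the Markowitz problem has no solution. The example also shows that no moment condition on $1/L^\pm$ can replace boundedness.

Without convexity, projections and duality are unavailable. Our main tool is instead to shift the initial capital while keeping the strategy fixed, which respects every constraint. This yields an approximate first-order condition for nearly optimal strategies, and that condition keeps their wealth away from zero for a short time.

Section 2 sets up the problem. Section 3 contains the dynamic programming results, including an intrinsic description of admissibility. The main theorems are in Section 4, and the longer arguments in Section 5. Section 6 compares our results with the literature.

## 2 Formulation of the problem and preliminaries

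We work on a filtered probability space satisfying the usual conditions, with a finite horizon $T$, and use the notation of [9]. Stopping times take values in $[0,T]$, except for untruncated first entry times, where $\inf\emptyset=\infty$. Discounted prices form an $\mathbb R^d$-valued semimartingale $S\in\mathcal H^2_{\rm loc}$. Remark 4.8 explains how to dispense with local square-integrability.

The constraint is a predictable correspondence $K$ with nonempty closed values such that $aK\subseteq K$ for all $a\ge0$. We call $K$ convex if all its values are convex.

We use the strategies of [6], which adapt those of [2]. Let $\Theta(K)$ be the set of $K$-valued $\vartheta\in\mathcal L(S)$ with $\vartheta\cdot S\in\mathcal H^2$. A $K$-valued $\vartheta\in\mathcal L(S)$ is *admissible*, written $\vartheta\in\overline\Theta(K)$, if there are $\vartheta^n\in\Theta(K)$ such that

- $\vartheta^n\cdot S_T\to\vartheta\cdot S_T$ in $L^2$, and
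- $\vartheta^n\cdot S_\sigma\to\vartheta\cdot S_\sigma$ in probability for every stopping time $\sigma$.

A subscript $\tau$ selects the strategies that vanish on $[\![0,\tau]\!]$. For $x\in\mathbb R$ and a stopping time $\tau$, the problem is to
$$\text{minimise }E\big[(x+\vartheta\cdot S_T)^2\big]\text{ over }\vartheta\in\overline\Theta_\tau(K).\tag{2.1}$$

For a gain $G\ne0$ we have $\min_{a\ge0}E[(1-aG)^2]=1-(E[G]^+)^2/E[G^2]$. So if some gain has positive mean, the Markowitz problem of minimising the variance for a prescribed positive expected gain is equivalent to (2.1) with $x=-1$ and $\tau=0$. The solutions differ by a positive factor; compare [6, Lemma 2.1].

We need two standard facts. The first is measurable selection [13, Theorems 14.5 and 14.37]. The correspondence $K$ is the pointwise closure of a sequence of predictable selectors. If $f(\omega,t,\psi)$ is predictable in $(\omega,t)$ and continuous in $\psi$, then $\inf_Kf$ is predictable. So is the set where the infimum is attained, and on that set there is a predictable minimiser.

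The second is an integrability criterion [9, Theorem III.6.30], [5]. Let $(b,c,F^S)$ be the differential characteristics of $S$ with respect to a predictable increasing process $B$, with the identity as truncation function. A predictable $\psi$ is in $\mathcal L(S)$ if and only if, almost surely,
$$\int_0^T\Big(\psi^\top c\psi+\int\big((\psi^\top u)^2\wedge1\big)F^S(du)+\Big|\psi^\top b-\int\psi^\top u\,1_{\{|\psi^\top u|>1\}}F^S(du)\Big|\Big)dB<\infty.\tag{2.2}$$

## 3 Dynamic programming

By [6, Propositions 3.1 and 3.2], there are RCLL $[0,1]$-valued submartingales $L^\pm$, the *opportunity processes*, such that $L^\pm_T=1$ and
$$L^\pm_\sigma=\operatorname*{ess\,inf}_{\vartheta\in\overline\Theta_\sigma(K)}E\big[(\pm1+\vartheta\cdot S_T)^2\,\big|\,\mathcal F_\sigma\big]\tag{3.1}$$
for all stopping times $\sigma$. Write $L=(L^+,L^-)$.

For any pair $\ell=(\ell^+,\ell^-)$ of $[0,1]$-valued processes and $z\in\mathbb R$, put
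$$v^\ell_t(z)=(z^+)^2\ell^+_t+(z^-)^2\ell^-_t,\qquad m^\ell_t(z)=z^+\ell^+_t-z^-\ell^-_t .$$
On $z$ and on wealth processes, the superscripts $\pm$ denote positive and negative parts. Elsewhere they are labels. The function $v=v^\ell_t$ is convex with derivative $2m$, and $m$ is $1$-Lipschitz. Hence
$$0\le v(z+h)-v(z)-2h\,m(z)\le h^2,\qquad m(z)^2\le v(z),\qquad v(z+h)\le2v(z)+2h^2.\tag{3.2}$$

Given $x$ and $\vartheta\in\mathcal L(S)$, we write $V=x+\vartheta\cdot S$ and $J_t=v^L_t(V_t)$. The *martingale optimality principle* [6, Proposition 3.2] states that $J$ is a submartingale for every $\vartheta\in\overline\Theta(K)$. Moreover, $\vartheta\in\overline\Theta_\tau(K)$ solves (2.1) if and only if $J$ is a martingale on $[\![\tau,T]\!]$, that is, if and only if $E[V_T^2]=E[v^L_\tau(x)]$.

**Lemma 3.1.** *In (3.1), one may replace $\overline\Theta_\sigma(K)$ by $\Theta_\sigma(K)$. For every $\xi\in L^2(\mathcal F_\sigma)$,*
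$$E[v^L_\sigma(\xi)]=\inf_{\varphi\in\Theta_\sigma(K)}E\big[(\xi+\varphi\cdot S_T)^2\big].$$

*Proof.* Define $\tilde L^\pm_\sigma\ge L^\pm_\sigma$ as in (3.1), but with $\Theta_\sigma(K)$. If $\varphi\in\Theta_\sigma(K)$, then also $\varphi1_{\{|\xi|\ge1/k\}}/|\xi|\in\Theta_\sigma(K)$. Therefore
$$v^{\tilde L}_\sigma(\xi)\le E[(\xi+\varphi\cdot S_T)^2\,|\,\mathcal F_\sigma].$$
Let $(\vartheta^n)$ approximate $\vartheta\in\overline\Theta_\sigma(K)$. Apply this inequality to $\xi=\pm1+\vartheta^n\cdot S_\sigma$ and $\varphi=\vartheta^n1_{]\!]\sigma,T]\!]}$. Letting $n\to\infty$ gives $\tilde L^\pm_\sigma\le L^\pm_\sigma$. This proves the first claim and "$\le$" in the second.

Strategies in $\Theta_\sigma(K)$ can be pasted along sets in $\mathcal F_\sigma$. So there are $\varphi^{\pm,k}\in\Theta_\sigma(K)$ whose conditional costs in (3.1) are at most $1$ and decrease to $L^\pm_\sigma$. The strategies $(\xi^+\varphi^{+,k}+\xi^-\varphi^{-,k})1_{\{|\xi|\le k\}}$ give "$\ge$" by dominated convergence. ∎

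Admissibility is defined by approximation, but it can be read off from $J$. This is the only place where convexity of $K$ enters.

**Proposition 3.2.** *Let $\vartheta\in\mathcal L(S)$ be $K$-valued and $x\in\mathbb R$. Then $\vartheta$ is admissible if and only if $J$ is of class (D). If $K$ is convex, it suffices that $\sup_\sigma E[J_\sigma]<\infty$, where $\sigma$ ranges over all stopping times.*

*Proof.* A nonnegative submartingale on $[0,T]$ is of class (D), which gives necessity.

For the converse, assume $\sup_\sigma E[J_\sigma]<\infty$. Put $\vartheta^k=\vartheta1_{\{|\vartheta|\le k\}}$ and $V^k=x+\vartheta^k\cdot S$. Along a subsequence, to which we restrict $k$, we have $V^k\to V$ uniformly on $[0,T]$ almost surely. Thus $H_t=\sup_k\sup_{s\le t}|V^k_s|$ is finite, adapted and increasing.

Let $\tau_n$ increase stationarily to $T$ with $S^{\tau_n}-S_0\in\mathcal H^2$. For $n>|x|$, put $\sigma_n=\inf\{t:H_t>n\}\wedge\tau_n$. These times also increase stationarily to $T$.

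The jump of $V^k$ at $\sigma_n$ is either that of $V$ or zero. In the first case $|V^k_{\sigma_n}-V_{\sigma_n}|\le2n$, and in the second $|V^k_{\sigma_n}|\le n$. By (3.2),
$$v^L_{\sigma_n}(V^k_{\sigma_n})\le2J_{\sigma_n}+8n^2 .$$
By dominated convergence, we can choose $k_n\ge n$ with $E[v^L_{\sigma_n}(V^{k_n}_{\sigma_n})]\le E[J_{\sigma_n}]+1/n$. Lemma 3.1 then gives $\varphi^n\in\Theta_{\sigma_n}(K)$ such that the wealth $X^n$ of $\vartheta^{k_n}1_{[\![0,\sigma_n]\!]}+\varphi^n\in\Theta(K)$ satisfies
$$E[(X^n_T)^2]\le E[J_{\sigma_n}]+2/n .$$
On $\{\sigma_n=T\}$ we have $X^n=V^{k_n}$. Hence $X^n\to V$ uniformly almost surely.

If $J$ is of class (D), then $E[J_{\sigma_n}]\to E[V_T^2]$. Almost sure convergence together with $\limsup_n\|X^n_T\|_2\le\|V_T\|_2$ gives $X^n_T\to V_T$ in $L^2$. So $\vartheta$ is admissible.

If $K$ is convex, we use only that $(X^n_T)$ is bounded in $L^2$ and therefore converges weakly to $V_T$. By Mazur's lemma, suitable convex combinations of $X^n,X^{n+1},\dots$ converge in $L^2$ at time $T$. They still converge uniformly almost surely, and they are generated by strategies in $\Theta(K)$. ∎

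Some of our results use the condition
$$\inf_{0\le t\le T}L^+_t>0\quad\text{and}\quad\inf_{0\le t\le T}L^-_t>0\quad\text{a.s.},\tag{LOP}$$
which means that $L^\pm$ and $L^\pm_-$ are strictly positive. In the unconstrained case, Černý and Czichowsky [1] identified this condition as a law of one price. The following interpretation holds for every cone.

**Proposition 3.3.** *(LOP) holds if and only if the following is true. Whenever $\tau_n$ are stopping times, $\xi_n\in L^2(\mathcal F_{\tau_n})$, $\varphi^n\in\Theta_{\tau_n}(K)$ and $\xi_n+\varphi^n\cdot S_T\to0$ in $L^2$, we have $\xi_n\to0$ in probability.*

*Proof.* For such sequences, $\xi_n^2\inf_t(L^+_t\wedge L^-_t)\le v^L_{\tau_n}(\xi_n)$, and the right side tends to $0$ in $L^1$ by Lemma 3.1. So (LOP) implies the property.

Conversely, take $\tau_n=\inf\{t:L^\pm_t\le1/n\}\wedge T$ and $\xi_n=\pm1_{\{L^\pm_{\tau_n}\le1/n\}}$. Lemma 3.1 gives $\varphi^n$ with cost at most $2/n$. Since $|\xi_n|=1$ on $\{\inf_tL^\pm_t=0\}$, this event is null. ∎

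## 4 Local description and structure

Let $\ell=(\ell^+,\ell^-)$ be a pair of $[0,1]$-valued semimartingales. We take the differential characteristics of $(S,\ell^+,\ell^-)$ with respect to a strictly increasing predictable process $B$, with the identity as truncation function. "A.e." refers to $P\otimes B$.

The drift rates are $b$ and $b^{\ell^\pm}$. The blocks of the continuous covariance are $c$, $c^{S\ell^\pm}$ and $c^{\ell^\pm}$. The jump kernel is $F(du,dy^+,dy^-)$. Let $\lambda^\pm=\ell^\pm_-+y^\pm\in[0,1]$ be the values of $\ell^\pm$ after a jump, and define
$$\beta^\pm=\ell^\pm_-b+c^{S\ell^\pm}+\int uy^\pm\,dF,\qquad D^\pm(s)=\lambda^\pm s^2+(\lambda^\mp-\lambda^\pm)\big((1+s)^-\big)^2,$$
$$\mathfrak g^\pm(\psi)=\ell^\pm_-\psi^\top c\psi\pm2\psi^\top\beta^\pm+\int D^\pm(\pm\psi^\top u)\,dF,\tag{4.1}$$
$$\mathfrak g^0(\psi)=\int\Big(\lambda^+\big((\psi^\top u)^+\big)^2+\lambda^-\big((\psi^\top u)^-\big)^2\Big)dF .$$

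The $\mathfrak g^\pm$ are the functions of [6, Section 4], rearranged using $(z^+)^2=z^2-(z^-)^2$. The $D^\pm$ are convex and $C^1$, with
$$(\lambda^+\wedge\lambda^-)s^2\le D^\pm(s)\le s^2,\qquad|(D^\pm)'(s)|\le2|s|.\tag{4.2}$$
So $\mathfrak g^\pm$ are finite, convex and $C^1$, and $\mathfrak g^\pm(0)=0$. Replacing $S$ by $-S$ interchanges the labels $+$ and $-$, so we often treat only $+$.

Let $\vartheta\in\mathcal L(S)$ and $V=x+\vartheta\cdot S$. The semimartingale $j=v^\ell(V)$ has the drift rate
$$b^j=\sum_\pm(V^\pm_-)^2\Big(b^{\ell^\pm}+\mathfrak g^\pm\big(\vartheta/|V_-|\big)\Big)+1_{\{V_-=0\}}\mathfrak g^0(\vartheta),\tag{4.3}$$
where the sum is zero on $\{V_-=0\}$. This means that each $1_{\{|\vartheta|\le n\}}\cdot j$ is special, with finite variation part $(1_{\{|\vartheta|\le n\}}b^j)\cdot B$.

Formula (4.3) is [6, Lemma 5.2]. That lemma is stated for admissible $\vartheta$, but its proof by the Meyer–Itô formula and integration by parts uses only $\vartheta\in\mathcal L(S)$. We have omitted a multiple of $1_{\{V_-=0\}}\vartheta^\top c\vartheta$, which vanishes a.e. by the occupation times formula.

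**Definition 4.1.** Put $r^\pm=b^{\ell^\pm}+\inf_K\mathfrak g^\pm$. We call $\ell$ a *subsolution* if $\ell^\pm_T=1$ and $r^\pm\ge0$ a.e. It is a *solution* if, in addition, $\ell^\pm_-r^\pm=0$ a.e.

For a subsolution we have $0\le r^\pm\le b^{\ell^\pm}$, so $R^\pm=r^\pm\cdot B$ are finite, predictable and increasing. A solution therefore satisfies, with local martingales $N^\pm$,
$$\ell^\pm=\ell^\pm_0-\Big(\inf_K\mathfrak g^\pm\Big)\cdot B+R^\pm+N^\pm,\qquad\ell^\pm_T=1,\qquad\int_0^T\ell^\pm_-\,dR^\pm=0.\tag{4.4}$$
For $R^\pm=0$, this is the backward system of [6].

**Theorem 4.2.** *For every $S$ and $K$, the pair $L$ is a solution, and $L^\pm\ge\ell^\pm$ for every subsolution $\ell$. In particular, (LOP) holds if and only if some subsolution satisfies $\inf_t\ell^\pm_t>0$ a.s.*

*Proof.* 1) We first show that $L$ is a subsolution. Let $\psi$ be bounded, predictable and $K$-valued. For rational $q\in[0,T)$, put
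$$\rho_q=\inf\{t>q:\psi_t^\top\Delta S_t\le-1\}\wedge T,\qquad V=\mathcal E\big((\psi1_{]\!]q,\rho_q]\!]})\cdot S\big).$$
Then $V_->0$ on $]\!]q,\rho_q]\!]$. The strategy $V_-\psi1_{]\!]q,\rho_q]\!]}$ is $K$-valued and locally bounded, hence locally in $\Theta(K)$. The martingale optimality principle and (4.3) give $b^{L^+}+\mathfrak g^+(\psi)\ge0$ a.e. on $]\!]q,\rho_q]\!]$.

These intervals cover $]\!]0,T]\!]$, because $\psi\cdot S$ has only finitely many jumps of size at most $-1$. Letting $\psi$ run through the truncations of a dense sequence of selectors of $K$ yields $r^+\ge0$.

2) Fix $\tau$. By Lemma 3.1, there are $\vartheta^n\in\Theta_\tau(K)$ whose wealths $V^n=1+\vartheta^n\cdot S$ satisfy $e_n:=E[(V^n_T)^2]-E[L^+_\tau]\to0$. By step 1), every term of (4.3) is nonnegative. The Doob–Meyer decomposition of $v^L(V^n)$ therefore gives
$$E\Big[\int_\tau^T\big((V^n_-)^+\big)^2dR^+\Big]\le e_n\to0 .$$
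Lemma 5.3 below now shows that $dR^+$ does not charge $\{L^+_->0\}$. So $L$ is a solution.

3) Maximality follows as in [6, Lemma 4.7]. Let $\ell$ be a subsolution, $\vartheta\in\Theta_\tau(K)$ and $V=\pm1+\vartheta\cdot S$. Then $v^\ell(V)$ is dominated by $\sup_tV_t^2\in L^1$ and has nonnegative drift. Hence $\ell^\pm_\tau\le E[V_T^2|\mathcal F_\tau]$, and Lemma 3.1 gives $\ell^\pm_\tau\le L^\pm_\tau$. ∎

The terms $R^\pm$ cannot be omitted, even for continuous prices.

**Example 4.3.** Let $S$ be the local time at zero of a Brownian motion $W$, in the Brownian filtration, and let $K=\mathbb R$. Nothing can be gained after $t$ on $\{S_T=S_t\}$. Starting from $\pm1$ and holding $\mp n$ units until the wealth is zero leaves $\pm(1-n(S_T-S_t))^+$. Hence, for $t<T$,
$$L^\pm_t=P[S_T=S_t\,|\,\mathcal F_t]=\operatorname{erf}\big(|W_t|/\sqrt{2(T-t)}\big).$$
Since $L^\pm=0$ on the support of $dS$, we have $\mathfrak g^\pm\equiv0$ a.e. Tanaka's formula gives $dR^\pm_t=\sqrt{2/(\pi(T-t))}\,dS_t\ne0$.

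We turn to optimal strategies. In Theorems 4.4 and 4.5, the quantities $\mathfrak g^\pm$, $\mathfrak g^0$ and $r^\pm$ are those of $\ell=L$. The *local conditions* for $\vartheta$ are that, a.e. on $]\!]\tau,T]\!]$,
$$r^\pm=0\ \text{ and }\ \frac{\vartheta}{|V_-|}\in\operatorname*{argmin}_K\mathfrak g^\pm\ \text{ on }\{V_-\gtrless0\},\qquad\mathfrak g^0(\vartheta)=0\ \text{ on }\{V_-=0\}.\tag{4.5}$$

**Theorem 4.4.** *Let $\vartheta\in\mathcal L(S)$ be $K$-valued and vanish on $[\![0,\tau]\!]$, and let $V=x+\vartheta\cdot S$.*

1) *If (4.5) holds, then $E[V_T^2]\le E[v^L_\tau(x)]=xE[V_T]$.*

2) *The strategy $\vartheta$ is admissible and solves (2.1) if and only if (4.5) holds and*
$$E[V_T^2]=xE[V_T].\tag{4.6}$$

3) *If $K$ is convex, or if $L^\pm\ge\delta$ for a constant $\delta>0$, then (4.5) alone is necessary and sufficient.*

*Proof.* Since $r^\pm\ge0$, formula (4.3) shows that (4.5) is equivalent to $b^J=0$ a.e. on $]\!]\tau,T]\!]$. In that case $J$ is a supermartingale on $[\![\tau,T]\!]$ and 1) holds, by Lemma 5.2 below.

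If $\vartheta$ solves (2.1), then $J$ is a martingale on $[\![\tau,T]\!]$. This gives (4.5), and then (4.6) follows from 1).

Conversely, (4.5) and (4.6) make $J$ a supermartingale with constant expectation on $[\![\tau,T]\!]$, hence a martingale there. As $J\le x^2$ on $[\![0,\tau]\!]$, it is of class (D). So $\vartheta$ is admissible by Proposition 3.2, and it is optimal.

For 3), assume (4.5). If $K$ is convex, then $\sup_\sigma E[J_\sigma]\le x^2$ gives admissibility by Proposition 3.2, and 1) gives optimality. If $L^\pm\ge\delta$, then $J$ is a martingale on $[\![\tau,T]\!]$ by Lemma 5.2, so (4.6) holds. ∎

To construct strategies that satisfy (4.5), we use the space of null investments
$$\mathcal N=\{\xi\in\mathbb R^d:\ \xi^\top b=0,\ c\xi=0,\ \xi^\top u=0\ F\text{-a.e.}\}.$$
Closedness of $K+\mathcal N$ is the condition in [6] that the projection of $K$ on the predictable range of $S$ be closed. It holds, for instance, if $\mathcal N=\{0\}$ or if $K$ is a finite union of polyhedral cones. By *minimisers* we mean $K$-valued predictable processes $\psi^\pm$ with $\mathfrak g^\pm(\psi^\pm)=\inf_K\mathfrak g^\pm$ a.e.

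**Theorem 4.5.** *Assume (LOP), so that $b^{L^\pm}=-\inf_K\mathfrak g^\pm$ a.e. by Theorem 4.2.*

1) *All minimisers $\psi^\pm$ are in $\mathcal L(S)$. For every $x$ and $\tau$, the equation*
$$V=x+\vartheta\cdot S,\qquad\vartheta=\big(V^+_-\psi^++V^-_-\psi^-\big)1_{]\!]\tau,T]\!]}\tag{4.7}$$
*has a unique solution, and $\vartheta$ satisfies (4.5).*

2) *Minimisers exist if $K+\mathcal N$ is closed a.e. They also exist if (2.1) is solvable for $x=\pm1$ and all $\tau$.*

3) *Suppose that $K$ is convex or that $L^\pm\ge\delta$ for a constant $\delta>0$. Then every strategy (4.7) is admissible and optimal. Thus (2.1) is solvable for all $x$ and $\tau$ if and only if minimisers exist.*

4) *For general $K$, suppose that minimisers exist. Then the optimal wealth processes for $(x,\tau)$ are exactly those solutions of (4.7), over all choices of minimisers, that satisfy (4.6).*

*Proof.* 1) Integrability is part 2) of Lemma 5.4 below. So (4.7) is an equation with the Lipschitz coefficients $z\mapsto z^\pm$, driven by the semimartingales $(\psi^\pm1_{]\!]\tau,T]\!]})\cdot S$. It has a unique solution by [12, Theorem V.7]. At most one of the two terms of $\vartheta$ is nonzero, so $\vartheta$ is $K$-valued, and (4.5) holds by construction.

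2) The first claim is part 1) of Lemma 5.4. For the second, let $A$ be the predictable set on which $\inf_K\mathfrak g^+$ is not attained, and put $C=1_A\cdot B$. By (4.5), an optimal wealth process for $(1,\tau)$ satisfies $\int_\tau^T(V^+_-)^2dC=0$. Lemma 5.3 and (LOP) give $C=0$.

3) This follows from 1), 2) and Theorem 4.4.

4) One inclusion follows from 1) and Theorem 4.4. Conversely, let $\vartheta$ be optimal, and consider the set $\{V_-=0\}\,\cap\,]\!]\tau,T]\!]$. There $c\vartheta=0$ a.e. by the occupation times formula. Also $\vartheta^\top u=0$ $F$-a.e., because $\mathfrak g^0(\vartheta)=0$ and $\lambda^\pm>0$ $F$-a.e. Hence $\mathfrak g^\pm(a\vartheta)=\pm2aL^\pm_-\vartheta^\top b$. Both expressions are bounded below in $a\ge0$, so $\vartheta^\top b=0$.

Thus $\vartheta$ generates no gains on that set. Define $\psi^\pm=\vartheta/|V_-|$ on $\{V_-\gtrless0\}\,\cap\,]\!]\tau,T]\!]$, and use any given minimisers elsewhere. Then $V$ solves (4.7), and (4.6) holds by Theorem 4.4. ∎

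We also obtain a verification theorem in which neither integrability nor admissibility has to be checked.

**Corollary 4.6.** *Let $K+\mathcal N$ be closed a.e., and let $\ell$ be a solution with $\ell^\pm\ge\delta$ for a constant $\delta>0$. Then $\ell=L$, and (4.7) solves (2.1) for all $x$ and $\tau$.*

*Proof.* By Lemma 5.4, the functions $\mathfrak g^\pm$ of $\ell$ have $S$-integrable minimisers. Solve (4.7) with these and with $x=\pm1$. Then $v^\ell(V)$ has zero drift on $]\!]\tau,T]\!]$. By Lemma 5.2, it is a martingale on $[\![\tau,T]\!]$ and $\sup_t|V_t|\in L^2$. So $\vartheta$ is admissible by Proposition 3.2, and $L^\pm_\tau\le E[V_T^2|\mathcal F_\tau]=\ell^\pm_\tau$. Theorem 4.2 gives the reverse inequality, and Theorem 4.5 gives the last assertion. ∎

The additional assumption in part 3) of Theorems 4.4 and 4.5 cannot be dropped. Nor can the lower bound on $L^\pm$ be relaxed to a moment condition. Every cone in $\mathbb R$ is convex, so the dimension in the next result is the smallest possible.

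**Theorem 4.7.** *Let $K=\{\psi\in\mathbb R^2:\psi_1\psi_2=0\}$, and let $\Phi:[0,\infty)\to[0,\infty)$ be increasing. There is a bounded $\mathbb R^2$-valued semimartingale $S$ with the following properties.*

1) *$S$ is a martingale under some $Q\approx P$ with bounded density.*

2) *(LOP) holds, $L^+=L^-$, and $E[\Phi(\sup_t1/L^\pm_t)]<\infty$.*

3) *For $\tau=0$ and every $x\ne0$, problem (2.1) has no solution. Hence the Markowitz problem has none.*

The construction is given at the end of Section 5.

**Remark 4.8.** The problem for an arbitrary semimartingale $S$, with the same definition of strategies, reduces to the one treated here. Put
$$\mathbb L=\Big\{\psi:\int(\psi^\top u)^2F^S(du)<\infty\Big\},\qquad G=\lim_n\Big(I+\int_{|u|\le n}uu^\top F^S(du)\Big)^{-1}.$$
Exchanging two suprema gives $|\psi|^2+\int(\psi^\top u)^2F^S(du)=\sup_y(2\psi^\top y-y^\top Gy)$. So $\mathbb L$ is the range of $G$, and the orthogonal projection $\Gamma$ on $\mathbb L$ is predictable.

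With $\eta=(1+\int|\Gamma u|^2F^S(du))^{-1}$, the process $S'=(\eta\Gamma)\cdot S$ is locally square-integrable. Every $\vartheta$ with $\vartheta\cdot S\in\mathcal H^2$ is $\mathbb L$-valued a.e. Hence the markets $(S,K)$ and $(S',K\cap\mathbb L)$ have the same gains processes in $\mathcal H^2$, and so the same values and opportunity processes. If $\varphi$ is optimal in the second market, then $\eta\varphi$ is optimal in the first.

## 5 Proofs

In the first two lemmas, $\ell$ is a subsolution and $\vartheta\in\mathcal L(S)$ is $K$-valued. We write $V=x+\vartheta\cdot S$, $j=v^\ell(V)$ and $M=m^\ell(V)$. We begin with the approximate first-order condition.

**Lemma 5.1.** *If $\sigma\le\rho$ are stopping times and $j^\rho$ is of class (D), then*
$$\big(E[M_\rho-M_\sigma|\mathcal F_\sigma]\big)^2\le E[j_\rho-j_\sigma|\mathcal F_\sigma].$$

*Proof.* For $h\in\mathbb R$, the process $v^\ell(V+h)$ belongs to the same strategy with initial capital $x+h$. By (4.3), its drift rate is nonnegative. When stopped at $\rho$, it is of class (D) by (3.2), hence special and a submartingale. Using both bounds in the first part of (3.2), we get
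$$0\le E\big[v^\ell_\rho(V_\rho+h)-v^\ell_\sigma(V_\sigma+h)\,\big|\,\mathcal F_\sigma\big]\le E[j_\rho-j_\sigma|\mathcal F_\sigma]+2hE[M_\rho-M_\sigma|\mathcal F_\sigma]+h^2 .$$
This holds almost surely for all rational $h$. So the discriminant of the right side is nonpositive. ∎

**Lemma 5.2.** *Suppose that $\vartheta=0$ on $[\![0,\tau]\!]$ and that $b^j=0$ a.e. on $]\!]\tau,T]\!]$. Then, on $[\![\tau,T]\!]$, the process $j$ is a supermartingale and $M$ is a square-integrable martingale. In particular,*
$$E[V_T^2]\le E[v^\ell_\tau(x)]=xE[V_T].$$
*If $\ell^\pm\ge\delta>0$, then $\sup_t|V_t|\in L^2$ and $j$ is a martingale on $[\![\tau,T]\!]$.*

*Proof.* The process $j-j^\tau$ is a $\sigma$-martingale bounded below by $-x^2$. By the Ansel–Stricker theorem, it is a local martingale, and hence a supermartingale. Let $\sigma_n\ge\tau$ localise it.

By Lemma 5.1, $M$ is a martingale on $[\![\tau,\sigma_n]\!]$. Since $E[M_{\sigma_n}^2]\le E[j_{\sigma_n}]\le x^2$, Doob's inequality shows that $M$ is a square-integrable martingale on $[\![\tau,T]\!]$. The display follows from $j_T=V_T^2$, $M_T=V_T$ and $xM_\tau=v^\ell_\tau(x)$.

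If $\ell^\pm\ge\delta$, then $\delta|V|\le|M|$. So $\sup_t|V_t|\in L^2$, and $j$ has an integrable majorant. ∎

The next lemma is the core of Theorem 4.2. It uses only step 1) of the proof of that theorem.

**Lemma 5.3.** *Let $C$ be a predictable increasing RCLL process null at $0$. Suppose that for every stopping time $\tau$ there are $\vartheta^n\in\overline\Theta_\tau(K)$ whose wealths $V^n=1+\vartheta^n\cdot S$ satisfy*
$$e_n:=E[(V^n_T)^2]-E[L^+_\tau]\to0,\qquad I_n:=\int_\tau^T\big((V^n_-)^+\big)^2dC\to0\ \text{ in probability}.$$
*Then $dC$ almost surely does not charge $\{L^+_->0\}$.*

*Proof.* 1) Fix $\tau$ and a stopping time $\rho\ge\tau$. Checking $z>0$ and $z\le0$ separately gives
$$L^+_\rho(1-z^+)^2\le v^L_\rho(z)-2m^L_\rho(z)+L^+_\rho .$$
The submartingale property gives $E[v^L_\rho(V^n_\rho)]\le E[L^+_\tau]+e_n$. Lemma 5.1 then gives $E[m^L_\rho(V^n_\rho)]\ge E[L^+_\tau]-\sqrt{e_n}$. With $\varepsilon_n=e_n+2\sqrt{e_n}$, we obtain
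$$E\Big[L^+_\rho\big(1-(V^n_\rho)^+\big)^2\Big]\le E[L^+_\rho-L^+_\tau]+\varepsilon_n.\tag{5.1}$$

2) Let $\sigma_k\ge\tau$ be stopping times increasing to $\sigma$, and let $\delta>0$. Put $\rho_n=\inf\{t>\tau:V^n_t\le1/2\}$. Apply (5.1) to $\rho_n\wedge\sigma_k$, use that $L^+$ is a submartingale, and let $k\to\infty$. This yields
$$P\big[\rho_n<\sigma,\ L^+_{\rho_n}\ge\delta\big]\le\frac4\delta\Big(\sup_kE[L^+_{\sigma_k}-L^+_\tau]+\varepsilon_n\Big).$$
On $\{\rho_n\ge\sigma\}$, we have $V^n_-\ge1/2$ on $]\!]\tau,\sigma]\!]$, so that $C_\sigma-C_\tau\le4I_n$. Letting $n\to\infty$ therefore gives
$$P\big[C_\sigma>C_\tau,\ L^+\ge\delta\text{ on }[\![\tau,\sigma[\![\,\big]\le\frac4\delta\sup_kE[L^+_{\sigma_k}-L^+_\tau].\tag{5.2}$$

3) Take $\sigma_k=\sigma=(\tau+1/i)\wedge T$ in (5.2), and let $i\to\infty$. The right side tends to zero by right-continuity of $L^+$. By Fatou's lemma, the event
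$$\{\tau<T,\ L^+_\tau>\delta,\ C_t>C_\tau\text{ for all }t\in(\tau,T]\}$$
is null. So, for every stopping time $\tau$, the process $C$ is constant on a right neighbourhood of $\tau$ almost surely on $\{\tau<T,\ L^+_\tau>0\}$.

4) Let $\sigma>0$ be a predictable time, announced by $(\sigma_k)$. Apply (5.2) with $\tau=\sigma_i$ and the sequence $(\sigma_k)_{k\ge i}$. The right side is $\frac4\delta E[L^+_{\sigma-}-L^+_{\sigma_i}]$, which tends to zero as $i\to\infty$. Fatou's lemma gives $P[\Delta C_\sigma>0,\ L^+_{\sigma-}>\delta]=0$. The jumps of $C$ are exhausted by predictable times, so $C$ has no jumps on $\{L^+_->0\}$.

5) For rational $q\in[0,T)$, let $\tau_q=\inf\{t>q:C_t>C_q\}$. By steps 3) and 4), outside a single null set, $\tau_q\le T$ implies that $L^+_{\tau_q}=0$, or that $\tau_q>q$ and $L^+_{\tau_q-}=0$.

Fix such a path and a time $t>0$ with $L^+_{t-}>0$. Choose a rational $q<t$ with $\inf_{[q,t)}L^+>0$. Then $\tau_q\ge t$, and $\Delta C_t=0$ by step 4). Hence $C_t=C_q$. So $\{L^+_->0\}$ is covered by the countably many $dC$-null sets $\{t>q:C_t=C_q\}$. ∎

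**Lemma 5.4.** *Let $\ell$ be a solution with $\inf_t\ell^\pm_t>0$ a.s., and let $\mathfrak g^\pm$ be its functions (4.1).*

1) *If $K+\mathcal N$ is closed a.e., then minimisers exist.*

2) *All minimisers are in $\mathcal L(S)$.*

*Proof.* We treat $\mathfrak g=\mathfrak g^+$. We drop the label $+$ from $\ell^+$, $y^+$, $\beta^+$ and $D^+$, and we omit transposes. We have $\inf_K\mathfrak g=-b^\ell>-\infty$ a.e. Also $\lambda^\pm>0$ $F$-a.e., because neither component of the solution ever jumps to $0$.

1) Let $\Pi$ be the orthogonal projection on $\mathcal N^\perp$. Then $\Pi K$ is a closed cone. Moreover $\mathfrak g=\mathfrak g\circ\Pi$, since $c\xi=0$ implies $\xi c^{S\ell}=0$. By measurable selection, it is enough to show that the closed set $\{\psi\in\Pi K:\mathfrak g(\psi)\le0\}$, which contains $0$, is bounded.

If it is not, it contains $\psi_n$ with $|\psi_n|\to\infty$ and $\psi_n/|\psi_n|\to\xi\in\Pi K$. Convexity of $\mathfrak g$ gives $\mathfrak g(a\xi)\le0$ for all $a\ge0$. On the other hand, (4.2) gives
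$$\mathfrak g(a\xi)\ge2a\,\xi\beta+a^2\Big(\ell_-\xi c\xi+\int(\lambda^+\wedge\lambda^-)(\xi u)^2dF\Big).$$
Hence $c\xi=0$ and $\xi u=0$ $F$-a.e., so that $\mathfrak g(a\xi)=2a\ell_-\xi b$. This is nonpositive and bounded below in $a\ge0$, which forces $\xi b=0$. Thus the unit vector $\xi$ lies in both $\mathcal N$ and $\mathcal N^\perp$, a contradiction.

2) Let $\psi$ be a minimiser, and write $s=\psi u$. As $K$ is a cone, the function $a\mapsto\mathfrak g(a\psi)$ on $(0,\infty)$ is minimal at $a=1$. Differentiating gives
$$\psi\beta+\ell_-\psi c\psi+\tfrac12\int sD'(s)\,dF=0.\tag{5.3}$$
Use this to eliminate $\psi\beta$ from $b^\ell=-\mathfrak g(\psi)$. The result is
$$b^\ell=\ell_-\psi c\psi+\int G(s)\,dF,\qquad G(s):=sD'(s)-D(s)=\begin{cases}\lambda^+s^2,&s\ge-1,\\ \lambda^++\lambda^-(s^2-1),&s<-1.\end{cases}\tag{5.4}$$

Put $\alpha=b^\ell+c^\ell+\int y^2dF$. Since $\ell$ is a bounded semimartingale, $\int_0^T\alpha\,dB<\infty$ a.s. By (5.4), $\psi c\psi\le\alpha/\ell_-$.

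We have $G(s)\ge\lambda^+(s^2\wedge1)$. Either $\lambda^+\ge\ell_-/2$ or $y^2>\ell_-^2/4$, and in both cases $\ell_-^2(s^2\wedge1)\le2G(s)+4y^2$. Therefore
$$\int(s^2\wedge1)\,dF\le4\alpha/\ell_-^2 .$$

Next, insert the definition of $\beta$ into (5.3) to get
$$\ell_-\Big(\psi b-\int_{|s|>1}s\,dF\Big)=-\psi c^{S\ell}-\ell_-\psi c\psi-\int_{|s|\le1}\big(sy+G(s)\big)dF-\int_{|s|>1}\big(s\lambda^++\tfrac12sD'(s)\big)dF .$$
The last integrand equals $\lambda^+(s+s^2)$ for $s>1$ and $\lambda^-(s^2-|s|)$ for $s<-1$. In both cases it lies in $[0,2G(s)]$. Also $|\psi c^{S\ell}|\le\psi c\psi+c^\ell$ and $|sy|\le s^2+y^2$. Together with (5.4), this yields
$$\Big|\psi b-\int_{|s|>1}s\,dF\Big|\le\frac1{\ell_-}\Big(\psi c\psi+\int(s^2\wedge1)\,dF+2\alpha\Big)\le\frac{7\alpha}{\ell_-^3}.$$
Each path of $\ell_-$ is bounded away from zero, so (2.2) holds. ∎

*Proof of Theorem 4.7.* 1) We first define the market. Let $\kappa_n\ge5$ be constants to be chosen later, let $\gamma_n=2^{-n-2}$ for $n\ge1$, and put
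$$l_n=\frac{\gamma_n}2\Big(1+\gamma_n+\frac{1-\gamma_n}{\kappa_n-1}\Big),\qquad p_n=\frac{\gamma_n(1-\gamma_n)}{2\kappa_n(\kappa_n-1)\,l_{n+1}} .$$
Then $\gamma_n/2\le l_n\le\gamma_n$ and $p_n\le2/(\kappa_n(\kappa_n-1))\le1/10$.

Let $t_n=(1-2^{-n})T$ for $n\ge0$. At each time $t_n$ with $n\ge1$, as long as all earlier outcomes were $0$, one of the following outcomes is drawn.

| outcome | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| probability | $p_n$ | $1/2$ | $\gamma_n^2/2$ | $l_n/6$ | $4l_n/3$ | the rest |
| $U_n$ | $\kappa_n$ | $\gamma_n$ | $1$ | $0$ | $0$ | $0$ |
| $Z_n$ | $0$ | $0$ | $1$ | $2$ | $1/2$ | $0$ |

All six probabilities are positive. The first step $\nu$ with a nonzero outcome is finite a.s., and nothing happens after $t_\nu$. The filtration is generated by the outcomes. Define
$$S_t=\sum_{n\le\nu,\ t_n\le t}\frac{2^{-n}}{\kappa_n}\,(U_n-1,\ Z_n-1).$$
This process has uniformly bounded variation. A position in $K$ multiplies a nonzero wealth at step $n$ by $1+a(X-1)$, where $a\in\mathbb R$ and $X\in\{U_n,Z_n\}$ may be chosen freely.

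2) Let $\Lambda_n=l_{n+1}$ for outcome $0$ and $\Lambda_n=1$ otherwise. Write $E_n$ for expectation over step $n$. The definitions give
$$p_n\kappa_n^2l_{n+1}+\gamma_n^2=l_n,\tag{5.5}$$
$$E_n[\Lambda_nU_n]=E_n[\Lambda_nU_n^2]=l_n,\qquad E_n[\Lambda_nZ_n]=E_n[\Lambda_nZ_n^2]=l_n+\gamma_n^2/2 .$$
Consequently, for $X\in\{U_n,Z_n\}$,
$$E_n\big[\Lambda_n(1+a(X-1))^2\big]=E_n[\Lambda_nX^2]+(a-1)^2E_n[\Lambda_n(X-1)^2].\tag{5.6}$$
The minimum over $(a,X)$ is $l_n$, and it is attained only at $(1,U_n)$.

Put $\pi_n=\prod_{k<n}p_k\kappa_k^2$. By (5.5), $\pi_{n+1}l_{n+1}=\pi_nl_n(1-\gamma_n^2/l_n)$. Since $\sum_n\gamma_n^2/l_n\le\sum_n2\gamma_n=1/2$, we obtain
$$l_1/2\le\pi_nl_n\le l_1\quad\text{for all }n.\tag{5.7}$$

3) Define $\ell_t=l_n$ for $t\in[t_{n-1},t_n)$ with $n\le\nu$, and $\ell_t=1$ for $t\ge t_\nu$. We claim that $L^\pm=\ell$. By (5.6), $V^2\ell$ is a submartingale for every strategy in $\Theta(K)$. Hence $\ell\le L^\pm$.

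Conversely, start with wealth $\pm1$ at time $t_{k-1}$ on $\{\nu\ge k\}$, and fix $n>k$. Multiply the wealth by $U_k,\dots,U_{n-1}$ and then by $Z_n$, as long as the market runs, and stop trading after step $n$. This strategy is bounded, and it lies in $\Theta(K)$. After step $n$, either the market has stopped or the wealth is zero. By step 2), its conditional cost is
$$l_k+\frac{\pi_n}{\pi_k}\frac{\gamma_n^2}2\le l_k+\frac{l_1\gamma_n}{\pi_k},$$
where we used $\gamma_n/2\le l_n$ and (5.7). Letting $n\to\infty$ proves the claim. In particular, (LOP) holds.

4) Suppose that $\vartheta$ solves (2.1) for $\tau=0$ and some $x\neq0$. Then $V^2\ell$ is a martingale. By induction and the uniqueness in step 2), $V_T=xU_1\cdots U_\nu$. Hence, by (5.5) and (5.7),
$$E[V_T^2]=x^2\sum_n\pi_n\gamma_n^2=x^2\Big(l_1-\lim_n\pi_nl_n\Big)\le x^2l_1/2 .$$
But the martingale property gives $E[V_T^2]=x^2l_1$. This contradiction proves 3).

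5) The point $(1,1)$ is interior to the triangle with vertices $(\kappa_n,0)$, $(0,2)$ and $(0,0)$. So there is a strictly positive law $Q^0_n$ on the six outcomes under which $U_n$ and $Z_n$ have mean $1$.

Let $\mu_n$ be the smallest probability in the table at step $n$, and put $\theta_n=p_n\mu_{n+1}$. Define $Q$ by using at step $n$ the mixture of $Q^0_n$, with weight $\theta_n$, and of the point mass at outcome $2$. Then $\nu<\infty$ $Q$-a.s., $Q\approx P$, and $S$ is a $Q$-martingale. On $\{\nu=n\}$,
$$\frac{dQ}{dP}\le\frac1{\mu_n}\prod_{k<n}\frac{\theta_k}{p_k}=\frac1{\mu_n}\prod_{k<n}\mu_{k+1}\le\frac1{\mu_1}.$$
This proves 1).

Finally, $\sup_t1/\ell_t\le2^{\nu+3}$ and $P[\nu>n]\le2/(\kappa_n(\kappa_n-1))$. Choosing the $\kappa_n$ large enough gives $E[\Phi(2^{\nu+3})]<\infty$, which completes 2). ∎

## 6 Related work

### 6.1 The unconstrained case

For $K=\mathbb R^d$, the two opportunity processes coincide with the one introduced by Černý and Kallsen [2]. Jeanblanc, Mania, Santacroce and Schweizer [10] characterise it by a backward equation, with uniqueness under a reverse Hölder inequality. Černý and Czichowsky [1] show that its positivity, together with that of its left limit, is equivalent to a law of one price. They deduce closedness of the space of gains and the feedback form of optimal hedges.

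Theorem 4.5 extends the pure investment part of [1] to convex cones, and Theorem 4.2 also covers markets where the law of one price fails. Unlike [1], we do not treat the hedging of general claims.

Černý, Ruf and Schweizer [4] prove integrability of the local optimiser for unconstrained models with independent returns, without moment assumptions. They bound its characteristics by means of the first-order condition, and the proof of Lemma 5.4 uses this idea. Here we must also handle the cone, the covariation of $S$ with $\ell^\pm$, and changes in the sign of wealth.

An increasing remainder like $R^\pm$ appears in the work of Zhang, Yang and Meng [14] on degenerate linear-quadratic control. Their setting is unconstrained and Brownian, with bounded coefficients and a multidimensional state. They show that the remainder vanishes where the effective control weight is uniformly positive, and they give singular examples. Theorem 4.2 locates the remainder for the Markowitz problem with jumps and arbitrary closed cones, without any nondegeneracy of $S$.

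### 6.2 The constrained case

The processes $L^\pm$, the functions $\mathfrak g^\pm$, the drift formula (4.3) and the comparison argument for maximality are due to [6]. The last goes back to Nutz [11], who derives the Bellman equation for power utility under closed constraints from the existence of an optimal strategy. Theorems 4.2 and 4.4 together strengthen [6, Theorem 4.1 and Corollary 4.2], and Theorem 4.5 answers [6, Remark 4.3].

For convex cones, the existence result of [6] requires $S$ to be an $\mathcal E$-local martingale with a square-integrable density. This implies (LOP) by [6, Lemma 3.4], and the converse is false. For instance, take $S_t=(W_t+t,\,W_t+2t)$ and $K=\mathbb R^2_+$. The unconstrained market has a deterministic arbitrage, while Corollary 4.6 gives $L^+=1$ and $L^-_t=e^{-4(T-t)}$.

Hu and Zhou [8] solve the cone-constrained Riccati equations in Brownian models with bounded coefficients. Hu, Shi and Xu [7] solve the coupled system in Wiener–Poisson models with finite jump intensity. Both papers allow more general linear-quadratic costs than ours. For the Markowitz problem, Theorem 4.2 and Corollary 4.6 give existence of a solution to (4.4) in every semimartingale model, and uniqueness among solutions bounded away from zero whenever $K+\mathcal N$ is closed.

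Černý and Kallsen [3] show that a natural candidate strategy in unconstrained quadratic hedging need not be admissible. As observed in [6], this leads to solutions of the backward equation other than the opportunity process. The failure in Theorem 4.7 is of a different kind: it occurs for the true opportunity processes, which Theorem 4.5 rules out for convex cones.
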